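\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pis}{\pi_{\mathrm{s}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Error-to-State Safety of State-Action Control Barrier Functions by a Constant Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learned safety certificate usually satisfies its defining inequalities only up to an error. For deterministic discrete-time systems, He, Shi, van den Boom, and De Schutter showed that a learned state-action control barrier function (SACBF) still gives a recursively feasible and safe controller, provided that the error is uniformly bounded, the barrier rate is below one, the state constraint is tightened, and the SACBF constraint is relaxed. Their proofs carry the error through chains of inequalities, separately for two learning methods. We observe that subtracting two constants cancels the error exactly. Their theorem on expert-guided learning then reduces to a check of signs, and their theorem on supervised learning becomes a special case. The constants are unchanged. As in the original proof, the expert's inputs must be admissible on the learned safe set. The original proofs are already short, so the gain is more in structure than in length. We also give a short proof of their converse result with one inequality made strict, and show that the result can fail without this change.
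\end{abstract}

\section{Introduction}
\subsection{Background}
Control barrier functions (CBFs) turn a safety requirement over an infinite horizon into a condition on a single step \cite{agrawal}, and they can be learned from demonstrations \cite{robey}. Testing an input against a CBF requires the successor state, and hence a model. State-action control barrier functions (SACBFs) \cite{he2023} avoid the prediction by assigning a value to the input itself.

Learning errors can destroy the invariance that an SACBF is meant to certify. The authors of \cite{he2023} restore it by means of contractive safe sets, while \cite{li} verifies exact conditions on the trained network. The main results of He et al.\ \cite{he2025} are two \emph{error-to-state safety} (ESSf) theorems, one for supervised learning (SL) and one for expert-guided learning. They specify how much to tighten the state constraint and relax the SACBF constraint, given an error bound $\varepsilon$ and a rate $\beta<1$. Each is proved by one error estimate for feasibility and another for invariance. We know of no other proof of these theorems.

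In this paper, we cancel the error before arguing about invariance. The safe-set level $\lambda$ and the controller threshold $\kappa$ of \cite{he2025} solve
\begin{equation}\label{key}
  \kappa=\beta\lambda+\varepsilon,\qquad \lambda=\kappa+\varepsilon .
\end{equation}
When the two learned functions are measured from these levels, they satisfy the barrier inequalities with no error.

We next mention the origins of the ingredients. Adding a constant to a barrier function underlies input-to-state safety \cite{kolathaya}; see \cite[Proposition 2]{cosner} for a discrete-time form of that property. Constant shifts are also standard in discounted dynamic programming \cite{bertsekas}, and one absorbs an approximation error in a barrier-like inequality in \cite{xue}. The sign argument for an exact barrier is elementary. It appears in \cite[Lemma 1]{strong}, which also uses the distance to an invariant set as a converse barrier. Our observation is that one pair of shifts accounts for both theorems of \cite{he2025}. None of our proofs invokes a cited result.

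\subsection{Contributions}
The contributions are the following.

\noindent(1) We prove the expert-guided theorem \cite[Theorem 2]{he2025} by one substitution and a check of signs (Theorem~\ref{main}). As in the original proof, we assume $\beta<1$, uniformly bounded errors, and expert inputs that are admissible on the non-empty learned safe set.

\noindent(2) We show that the SL theorem \cite[Theorem 1]{he2025}, which assumes a CBF with rate below one and a uniform approximation bound, is a special case (Theorem~\ref{sl}).

\noindent(3) Given a safe expert with a non-empty compact invariant set, we prove the converse result \cite[Proposition 3]{he2025} in a few lines, with one inequality made strict (Proposition~\ref{converse}). For state spaces of positive measure, we determine when the unmodified statement holds (Proposition~\ref{nonstrict}).

\section{Preliminaries and problem formulation}
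\subsection{Problem formulation}
Let $\cX\subseteq\R^{n_x}$ be compact, let $\mathcal U\subseteq\R^{n_u}$, and let $f:\cX\times\mathcal U\to\cX$ and $h:\cX\to\R$ be continuous. The system is
\begin{equation}\label{system}
  x_{t+1}=f(x_t,u_t),\qquad t\in\mathbb N,
\end{equation}
and the constraints are $x_t\in X:=\{x\in\cX\mid h(x)\le0\}$ and $u_t\in U$, with $U\subseteq\mathcal U$ compact. All sublevel sets below are taken in $\cX$.

Given a learned function $Q^B_\omega:\cX\times U\to\R$, an objective $Q_\theta$, and a threshold $\kappa$, the relaxed controller of \cite{he2025} is
\begin{equation}\label{filter}
  \pi^{\mathrm r}_{\theta,\omega}(x)\in\arg\min_{u\in U}Q_\theta(x,u)
  \quad\text{s.t.}\quad Q^B_\omega(x,u)\le\kappa .
\end{equation}
A feasible problem \eqref{filter} has a minimizer if, for instance, both functions are continuous in $u$. Optimality plays no role below: our results hold for every choice of feasible inputs.

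\textbf{Problem:} Show that, for a suitable $\kappa$, the controller \eqref{filter} remains feasible and keeps \eqref{system} within the constraints despite bounded learning errors.

\subsection{Control barrier functions}
We use the definitions of \cite{he2025}, writing a bound on a minimum over $U$ as the existence of an input that meets the bound.

\begin{definition}[CBF]\label{cbf}
A function $B:\cX\to\R$ is a \emph{CBF} with rate $\beta\in(0,1]$ for the constraint $h\le0$ if $\{B\le0\}\ne\emptyset$, $h\le B$ on $\cX$, and each $x\in\cX$ has an input $u\in U$ with $B(f(x,u))\le\beta B(x)$.
\end{definition}

\subsection{State-action control barrier functions}
\begin{definition}[SACBF and $\varepsilon$-ESSf SACBF]\label{sacbf}
For $Q^B:\cX\times U\to\R$, $\cS\subseteq\cX$, and $\kappa\in\R$, consider these conditions:

\noindent(i) $\cS\neq\emptyset$.

\noindent(ii) Each $x\in\cS$ has an input $u\in U$ with $Q^B(x,u)\le\kappa$.

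\noindent(iii) If $(x,u)\in\cS\times U$ and $Q^B(x,u)\le\kappa$, then $f(x,u)\in\cS$.

\noindent If they hold with $\kappa$ the value of a $\mathcal K_\infty$ function at $\varepsilon$, then $Q^B$ is an \emph{$\varepsilon$-ESSf SACBF} with safe set $\cS$. If they hold with $\kappa=0$, and $\cS\subseteq X$, then $Q^B$ is an \emph{SACBF} with safe set $\cS$.
\end{definition}

\section{Safety guarantee under learning errors}
Fix $\beta\in[0,1)$ and $\varepsilon\ge0$. The unique solution of \eqref{key} is
\begin{equation*}
  \lambda=\frac{2}{1-\beta}\,\varepsilon,\qquad
  \kappa=\frac{1+\beta}{1-\beta}\,\varepsilon .
\end{equation*}
We use this $\kappa$, a $\mathcal K_\infty$ function of $\varepsilon$, in \eqref{filter}.

\subsection{Learning from an expert controller}
\begin{theorem}[ESSf for expert-guided learning]\label{main}
Let $q_\omega:\cX\to\R$ be such that $\cS_\omega:=\{q_\omega\le\lambda\}$ is non-empty, and let $\pis:\cS_\omega\to U$. Suppose that for all $(x,u)\in\cS_\omega\times U$,
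\begin{subequations}\label{hyp}
\begin{align}
  Q^B_\omega(x,\pis(x))&\le\beta q_\omega(x)+\varepsilon,\label{hypa}\\
  q_\omega(f(x,u))&\le Q^B_\omega(x,u)+\varepsilon.\label{hypb}
\end{align}
\end{subequations}
Then the following statements hold.

\noindent(i) $Q^B_\omega$ is an $\varepsilon$-ESSf SACBF with threshold $\kappa$ and safe set $\cS_\omega$.

\noindent(ii) From any $x_0\in\cS_\omega$, the controller \eqref{filter} is feasible at every step, and the state stays in $\cS_\omega$.

\noindent(iii) If also $h\le c\,(q_\omega-\lambda)$ on $\cX$ for some $c\ge0$, these trajectories satisfy $x_t\in X$ and $u_t\in U$ for all $t\in\mathbb N$.
\end{theorem}

\begin{proof}
Put $\bar q:=q_\omega-\lambda$ and $\bar Q:=Q^B_\omega-\kappa$. Then $\cS_\omega=\{\bar q\le0\}$, and the constraint in \eqref{filter} is $\bar Q\le0$. Subtract $\kappa=\beta\lambda+\varepsilon$ from \eqref{hypa} and $\lambda=\kappa+\varepsilon$ from \eqref{hypb}:
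\begin{equation*}
  \bar Q(x,\pis(x))\le\beta\bar q(x),\qquad
  \bar q(f(x,u))\le\bar Q(x,u).
\end{equation*}
At $x\in\cS_\omega$, the first inequality makes $\pis(x)$ feasible, and the second makes every feasible input lead into $\cS_\omega$. This gives (i), and (ii) by induction on $t$. For (iii), $h\le c\bar q\le0$ on $\cS_\omega$, and feasible inputs lie in $U$.
\end{proof}

The case $c=1$ is \cite[Theorem 2]{he2025}, where non-emptiness is written as $\min_{\cX}q_\omega\le\lambda$. That theorem also assumes that the expert is continuous, has a compact invariant set, and reaches a terminal set. None of these properties is needed.

\begin{remark}\label{example}
The requirement $\pis(x)\in U$ on $\cS_\omega$ is implicit in \eqref{hypa}, since $Q^B_\omega$ has domain $\cX\times U$. The first inequality of the original proof uses it as well. It cannot be dropped by extending $Q^B_\omega$ to $\cX\times\mathcal U$. To see this, take $\cX=[0,2]$, $\mathcal U=[0,4]$, $U=\{0\}$, $h(x)=x-1$, and $\pis(x)=2x$, and let $f(x,u)$ be the projection of $2x-u$ onto $\cX$. Then \cite[Assumption 1]{he2025} holds, with invariant and terminal set $\{0\}$. The functions $q_\omega=h$ and $Q^B_\omega=h\circ f$ satisfy \eqref{hyp} with $\beta=\varepsilon=0$, but \eqref{filter} is infeasible at $1\in\cS_\omega$.
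\end{remark}

\subsection{Supervised learning from a CBF}
\begin{theorem}[ESSf for SL {\cite[Theorem 1]{he2025}}]\label{sl}
Let $B$ be a CBF with rate $\beta\in(0,1)$, let
\begin{equation}\label{target}
  Q^B(x,u):=\max\{h(x),\,B(f(x,u))/\beta\},
\end{equation}
and suppose that $|Q^B_\omega-Q^B|\le\varepsilon$ on $\cX\times U$. Then (i) and (ii) of Theorem~\ref{main} hold with $\cS_\omega=\{B\le\beta\lambda\}$. If $B$ is a CBF for the tightened constraint $h+\beta\lambda\le0$, the trajectories from $\cS_\omega$ also satisfy $x_t\in X$ and $u_t\in U$ for all $t\in\mathbb N$.
\end{theorem}

\begin{proof}
Take $q_\omega:=B/\beta$, and let $\pis(x)$ be an input given by Definition~\ref{cbf}. At $u=\pis(x)$, both entries in \eqref{target} are at most $B(x)=\beta q_\omega(x)$, which gives \eqref{hypa}. For any $u$, the second entry is $q_\omega(f(x,u))$, which gives \eqref{hypb}. Since $\cS_\omega\supseteq\{B\le0\}\ne\emptyset$, Theorem~\ref{main} applies. The tightening $h+\beta\lambda\le B$ is its case $c=\beta$.
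\end{proof}

In the tightened case, the first entry in \eqref{target} may be replaced by $h(x)+\beta\lambda$, since the proof only uses that this entry is at most $B(x)$.

\section{Converse state-action control barrier functions}
The longest proof in \cite{he2025} concerns the existence of the functions to be learned. Theorems~\ref{main} and~\ref{sl} do not depend on it. We need only the following part of \cite[Assumption 1]{he2025}.

\begin{assumption}\label{expert}
There are a policy $\pis$ and a non-empty compact set $\cS_0\subseteq X$ with $\pis(x)\in U$ and $f(x,\pis(x))\in\cS_0$ for all $x\in\cS_0$.
\end{assumption}

The synthesis problem of \cite{he2025}, posed over continuous functions $Q^B:\cX\times U\to\R$ and $q:\cX\to\R$, is
\begin{subequations}\label{program}
\begin{align}
  \min_{Q^B,q}\;&\int_{\cX}q(x)\,dx\\
  \text{s.t.}\;&q(x)\ge0,\quad\forall x\in\cX\setminus\cS_0,\label{pb}\\
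  &Q^B(x,\pis(x))\le\beta q(x),\quad\forall x\in\cS_0,\\
  &q(f(x,u))\le Q^B(x,u),\quad\forall(x,u)\in\cS_0\times U.
\end{align}
\end{subequations}
Proposition 3 of \cite{he2025} asserts that, for some $\beta\in[0,1)$, this problem is feasible and every optimal pair gives an SACBF with safe set $\{q\le0\}$. With a strict inequality in \eqref{pb}, any $\beta\in[0,1)$ works and optimality is unnecessary.

\begin{proposition}[Converse SACBFs]\label{converse}
Let Assumption~\ref{expert} hold, let $\beta\in[0,1)$, and replace \eqref{pb} by $q>0$ on $\cX\setminus\cS_0$. Then \eqref{program} is feasible, and for every feasible pair, $Q^B$ is an SACBF with the non-empty safe set $\{q\le0\}$.
\end{proposition}

\begin{proof}
The pair $q=\dist(\cdot,\cS_0)$, $Q^B=q\circ f$ is feasible because $\cS_0$ is closed and invariant under $\pis$. Given any feasible pair, let $z$ minimize $q$ over $\cS_0$. Then
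\begin{equation*}
  q(z)\le q(f(z,\pis(z)))\le Q^B(z,\pis(z))\le\beta q(z),
\end{equation*}
so $q(z)\le0$. Hence $\emptyset\ne\{q\le0\}\subseteq\cS_0\subseteq X$, and Theorem~\ref{main}(i) with $\varepsilon=0$ applies.
\end{proof}

The next result shows why we changed the statement.

\begin{proposition}[The non-strict problem]\label{nonstrict}
Let Assumption~\ref{expert} hold, let $\cX$ have positive Lebesgue measure, and let $O$ be the interior of $\cS_0$ relative to $\cX$. If $O$ has positive measure, the assertion of \cite[Proposition 3]{he2025} holds with $\beta=0$, because \eqref{program} is feasible and has no optimal pair. Otherwise, the assertion is false.
\end{proposition}

\begin{proof}
Suppose that $O$ has positive measure. For $\beta=0$ and $k>0$, take $Q^B=0$ and $q=-k\min\{1,\dist(\cdot,\cX\setminus\cS_0)\}$, where $\dist(\cdot,\emptyset)=\infty$. This pair is feasible. Since $q<0$ on $O$, its cost tends to $-\infty$ as $k\to\infty$.

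Suppose that $O$ has measure zero, and take any $\beta\in[0,1)$. By continuity, every feasible $q$ is non-negative on $\cX\setminus O$ and so has non-negative cost. Thus the feasible pair $q=0$, $Q^B(x,u)=\dist(x,\cS_0)$ is optimal. Its proposed safe set is $\cX$, but Definition~\ref{sacbf}(ii) fails on $\cX\setminus\cS_0$. This set is non-empty because $O\ne\cX$.
\end{proof}

The second case occurs for the system and expert of Remark~\ref{example}, where $\cS_0=\{0\}$ is the only possible choice.

\section{Discussion}
\noindent\textbf{Comparison with the original proofs:} The two ESSf proofs in \cite{he2025} contain four chains of inequalities in $\varepsilon$, and the expert-guided proof refers to the SL proof for its remaining steps. Here, one substitution removes $\varepsilon$, and feasibility, invariance, and safety are each proved once. The substitution is reversible, so Theorem~\ref{main} is equivalent to its case $\varepsilon=0$, with the same safe set and controller. It also explains the constants, which are the only shifts that cancel both errors, and the exclusion of $\beta=1$, for which \eqref{key} has no solution when $\varepsilon>0$. In the converse result, evaluating $q$ at a minimizer replaces an argument by contradiction, and no class $\mathcal K$ function has to be constructed.

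\noindent\textbf{Comparison with contractive safe sets:} The proof of Theorem~\ref{main} gives feasibility and invariance for arbitrary real errors $\varepsilon_1$ in \eqref{hypa} and $\varepsilon_2$ in \eqref{hypb}, once \eqref{key} is replaced by $\kappa=\beta\lambda+\varepsilon_1$, $\lambda=\kappa+\varepsilon_2$. This covers \cite[Theorem 2(iii)]{he2023} as well. There, each state of the non-empty set $\{B\le0\}\subseteq X$ has an input in $U$ with $B(f(x,u))\le-\mu$, and $|Q^B_\omega-B\circ f|\le\Delta\le\mu/2$ on $\{B\le0\}\times U$. Take $q_\omega=B$, $\beta=0$, $\varepsilon_1=\Delta-\mu$, and $\varepsilon_2=\mu-\Delta\ge\Delta$. Then $\lambda=0$ and $\kappa=\Delta-\mu$, which are the level and threshold of that theorem.

\noindent\textbf{Limitations:} For the expert-guided theorem alone, the simplification is small. Its original proof rests on two short estimates, and ours uses the same hypotheses in coordinates where those estimates become sign checks. Most of the saving comes from no longer needing a separate invariance argument for SL, and from the converse result. We do not address how to certify $\varepsilon$ from finitely many samples. Proposition~\ref{converse} does not assert that a minimizer exists.

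\section{Conclusions and future work}
For uniformly bounded errors, a rate below one, and admissible expert inputs, both ESSf theorems of \cite{he2025} follow from one fact: subtracting two constants makes the learned certificate exact. A natural next question is whether state-dependent shifts can reduce the tightening when the error is large only in a small part of the state space.

\end{document}
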